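# Optimal Cover Traffic Against Denial-of-Service Attacks on the Monitoring of Symmetric Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that transmits only when its monitor is wrong tells a jammer which packets matter. A sensor that transmits in every slot hides this, at a high energy cost. We find the optimal compromise by solving the resulting zero-sum dynamic game with private information. The source is a symmetric Markov chain that changes state with probability at most 1/2, the monitor holds its last received sample, and performance is measured by the age of incorrect information. The sensor pays $c$ per packet. The adversary senses transmissions, overhears acknowledgments, and pays $\lambda$ per jamming attempt.

Suppose that $c\le\lambda$ and $c\le p^2/5$, where $p$ is the delivery probability without attack. We prove that the game has a value over all causal policies, and that each player has an optimal policy whose only memory is a counter of negative acknowledgments. When $\lambda$ is below an explicit critical cost, both policies are threshold policies. The bound $p^2/5$ is then unnecessary if the sensor's threshold is below one. For slowly varying sources and an explicit range of costs, the optimal attack jams a fraction of the packets that tends to $c/\lambda$. For sufficiently small transmission costs, we also determine the value of the multi-source game with an average jamming budget.

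**Index Terms:** age of incorrect information, cover traffic, cyber-physical systems, jamming, status updating, stochastic games.

## I. Introduction

A cyber-physical system acts on estimates that sensors refresh over wireless links, and a denial-of-service attack keeps those estimates wrong. The age of incorrect information (AoII) [3] measures this harm by the time since the estimate was last correct. It lets a sensor save energy by staying silent while the monitor is correct. The same behavior, however, shows an adversary when to strike.

Kriouile *et al.* [2] derived the optimal attack of an adversary that knows whether the monitor is wrong. Kriouile, Assaad, Alloum, and Soleymani [1] pointed out that a sensor transmitting only on a mismatch gives away exactly this knowledge. They proposed that it transmit in every slot instead, and proved that the best attack on that protocol is a threshold policy. Both works fix the sensor's behavior. We ask how the sensor should transmit when concealment costs energy, and how much damage the best defense must still concede.

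Attack scheduling against a fixed estimation protocol was studied in [4], [5], and a game between a sensor and a jammer in [6]. The closest dynamic model is that of Ding *et al.* [7], whose sensor misleads a reactive jammer. They pass to a game on beliefs and compute strategies numerically. Zhang and Vasconcelos [8] considered one-shot estimation, obtaining a saddle point for a proactive jammer and approximate first-order equilibria for a reactive one.

For freshness metrics, Xiao and Sun [9] analyzed a jamming game for the age of information, which does not depend on the source state. Decoy transmissions are a known countermeasure to reactive jamming [10], [11]. In our problem, the sensor privately observes a Markov state, and its actions both change that state and signal it. Such games are hard to solve explicitly even with two uncontrolled states [12], [13]. We know of no earlier exact solution for the AoII.

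### A. Overview and Organization

Our main result, Theorem 1, gives a saddle point when $c\le\min\{\lambda,p^2/5\}$, and in two further cases that allow larger $c\le\lambda$. The sensor reports every mismatch and adds dummy packets according to the number of consecutive negative acknowledgments. The adversary jams according to a similar count. Both rules are thresholds when $\lambda<\lambda_\infty$, which for a binary source is the whole range in which the threshold of [1] is finite. The main difficulty is that the sensor may also conceal a mismatch by pausing. We construct a response to silence that makes this unprofitable.

For a binary source with $c\le\lambda<\lambda_\infty$, Theorem 2 determines exactly when the protocol of [1] is optimal. Theorem 3 describes the solution for slowly varying sources. Theorem 4 gives the value for many sources with small transmission costs and a shared average jamming budget.

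Sections II and III treat the single-source and multi-source scenarios. Section IV gives a numerical example, and Section V concludes.

## II. Single-Source Scenario

We first solve an auxiliary game in which the sensor must report every mismatch. We then show that its solution remains optimal when this requirement is removed.

### A. Networked System Model

In each slot, the source leaves its state with probability $r\in(0,1/2]$ and moves to a uniformly chosen other state. The monitor's estimate is the last delivered sample. When the estimate is wrong, the source moves back to it with probability $\rho=r/(|\mathcal X|-1)$, where $\mathcal X$ is the alphabet. We allow any $\rho\in[0,r]$. The binary source of [1] has $\rho=r$, and a source that never revisits a state has $\rho=0$.

After the source moves, the sensor chooses $u(t)\in\{0,1\}$, where $1$ means that it sends the current state. The adversary senses $u(t)$ and chooses a jamming action $d(t)\in\{0,1\}$ with $d(t)\le u(t)$. An unjammed packet is delivered with probability $p\in(0,1)$, and a jamming attempt succeeds with probability $q\in(0,1)$. We write
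$$b=1-p,\qquad \delta=pq,\qquad a=b+\delta,\qquad \bar\rho=1-\rho,\qquad \theta=1-r-\rho\ge0 .$$
Thus a packet is lost with probability $b+\delta d(t)$, independently of the source.

Every packet triggers a public acknowledgment (ACK) or negative acknowledgment (NACK). The adversary sees neither the source nor the packet contents. If the sensor always transmits, the adversary faces the problem of [1]. If it transmits only on a mismatch, the adversary has the information assumed in [2].

### B. Performance Index and Its Dynamics

Let $Y(t)$ be the AoII at the end of slot $t$, with $Y(0)=0$. Let $Z(t)$ be its value after the source moves and before any delivery. Then $Z(t)$ has law $P(Y(t-1),\cdot)$, where
$$P(0,1)=r,\quad P(0,0)=1-r,\qquad P(z,z+1)=\bar\rho,\quad P(z,0)=\rho\quad(z\ge1).\tag{1}$$
We have $Y(t)=0$ after a delivery, and $Y(t)=Z(t)$ otherwise.

Let $f(z)=z$, let $e_z$ be the point mass at $z$, and write $\mu h=\sum_z\mu(z)h(z)$. The expected AoII of [1] is $s_k=P^kf(0)$. Put $s_\infty=r/(\rho(r+\rho))$, which is at least $1/(2r)\ge1$ and is infinite if $\rho=0$.

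**Lemma 1.** *Let $\mu$ be a finitely supported distribution, $S_i=\mu P^if$, and $\Delta S_i=S_{i+1}-S_i$. Then $S_i\to s_\infty$, and:*

1. *$P^if(z+1)-P^if(z)\ge\bar\rho^{\,i}$, with equality for $z\ge1$.*
2. *If $\mu$ is supported on $\{0,1\}$, then $S_i$ is nondecreasing.*
3. *If $\mu(0)\le\rho$, then $\Delta S_{i+1}\le\bar\rho\,\Delta S_i$.*

*Proof.* Let $y_i=1-(\mu P^i)(0)$. By (1),
$$y_{i+1}=r+\theta y_i,\qquad S_{i+1}=\bar\rho S_i+y_{i+1}.\tag{2}$$
This gives the limit and part 1. It also gives
$$\Delta S_{i+1}=\bar\rho\,\Delta S_i+\theta^{i+1}\big(r-(r+\rho)y_0\big).$$
For $\mu=e_0$, we have $\Delta S_0=r$, and all increments are nonnegative. For $\mu=e_1$, we have $\Delta S_0=1-2\rho\ge\theta$, and induction gives $\Delta S_i\ge\theta^{i+1}$. Part 2 follows by mixing. Part 3 follows from $(r+\rho)\bar\rho-r=\rho\theta\ge0$. ∎

We define the critical jamming cost
$$\lambda_\infty=\delta\sum_{k\ge0}b^k(s_\infty-s_k)\ \ge\ \delta s_\infty .\tag{3}$$
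For a binary source, this is the cost at which the threshold of [1] becomes infinite.

### C. Problem Statement

For costs $c,\lambda\ge0$, the sensor minimizes and the adversary maximizes the long-run average of
$$R(t)=Y(t)+c\,u(t)-\lambda\,d(t).\tag{4}$$
A sensor policy $\pi$ may use $Z(t)$ and the entire past, including the adversary's past actions and random draws. A jamming policy $\phi$ may use everything the adversary has observed. Both may randomize.

The game has *value* $v$, and $\pi^*,\phi^*$ are *optimal*, if for all $\pi$ and $\phi$,
$$\limsup_{T\to\infty}\frac1T\,\mathbb E^{\pi^*,\phi}\sum_{t=1}^TR(t)\ \le\ v\ \le\ \liminf_{T\to\infty}\frac1T\,\mathbb E^{\pi,\phi^*}\sum_{t=1}^TR(t).\tag{5}$$

**Definition 1.** A *cover policy* $x=(x_k)_{k\ge0}$ counts the number $k$ of NACKs since the last ACK or silent slot. It transmits whenever $Z(t)>0$. When $Z(t)=0$, it sends a dummy packet with probability $x_k$.

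**Definition 2.** A *counter policy* of the adversary, with *schedule* $\gamma=(\gamma_k)_{k\ge0}$, keeps a counter $k$, initially zero, and jams a packet with probability $\gamma_k$. A NACK increments the counter and an ACK resets it. After a silent slot, the new counter is drawn from a distribution $\omega_k$, called the *silence rule*.

For real $n$, the *threshold sequence* $\chi^n$ is defined by
$$\chi^n_k=\min\{1,\max\{0,k+1-n\}\}.$$
It switches from $0$ to $1$, with at most one fractional entry. For integer $n$, it equals $1$ exactly when $k\ge n$.

### D. The Cycle Game

Under a cover policy, every ACK or silent slot leaves the AoII at zero and ends a *cycle*. For a schedule $\gamma$, put
$$\beta_k=b+\delta\gamma_k,\qquad B_k=\prod_{i<k}\beta_i,\qquad B^{(k)}_i=B_{k+i}/B_k .$$
For a cover policy $x$, define measures by $w_{-1}=e_0$ and
$$w_k(0)=x_k\,(w_{k-1}P)(0),\qquad w_k(z)=(w_{k-1}P)(z)\quad(z\ge1).$$
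Their total masses $|w_k|$ are positive. Let $\mu_k=w_k/|w_k|$. Losses do not depend on the source. Hence, under any jamming policy, $\mu_k$ is the adversary's posterior for $Z(t)$ when a packet is sent at counter $k$.

The expected sum of $R(t)-g$ over a cycle is
$$\Psi_g(x,\gamma)=\sum_{k\ge0}B_k\Big[(c-\lambda\gamma_k)|w_k|+\beta_k\,w_kf-g\,|w_{k-1}|\Big].\tag{6}$$
Let $\Phi(g)=\inf_x\sup_\gamma\Psi_g(x,\gamma)$. The mean cycle length lies in $[1,1/(1-a)]$. Therefore $\Phi$ is continuous and strictly decreasing, with a unique zero. **From now on, $v$ denotes this zero.** Taking $\gamma\equiv0$ shows that $v\ge0$.

For a fixed schedule, the sensor's dynamic programming equations within a cycle are
$$\begin{aligned}
U_k&=c-\lambda\gamma_k+\beta_kH_{k+1}, & H_k&=f-g+PW_k,\\
W_k(0)&=\min\{0,U_k(0)\}, & W_k(z)&=U_k(z)\quad(z\ge1).
\end{aligned}\tag{7}$$
Here $U_k(z)$ is the least remaining cost when the sensor transmits with $Z=z$ at counter $k$. Unless stated otherwise, $g=v$.

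These equations define a contraction in the norm $\sup_{k,z}|H_k(z)|/(z+z_0)$ whenever $a(1+1/z_0)<1$. They therefore have a unique solution with $|H_k(z)|\le C(1+z)$. The constant $C$ depends only on $a$ and an upper bound on $c+\lambda+|g|$.

**Lemma 2.** *For any $g$ and $\gamma$, let $\sigma_k=\sum_{i\ge0}\bar\rho^{\,i}B^{(k)}_i$ and $\Gamma_k=U_k(1)-W_k(0)$. Then, for $z\ge1$,*
$$H_k(z)-H_k(0)=z\sigma_k+\theta\Gamma_k\ \ge\ z,\tag{8}$$
$$\Gamma_k=\sum_{i\ge0}\theta^iB^{(k)}_i\big[\beta_{k+i}\sigma_{k+i+1}+U_{k+i}(0)^+\big].\tag{9}$$

*Proof.* For $z\ge1$,
$$H_k(z+1)-H_k(z)=1+\bar\rho\beta_k\big[H_{k+1}(z+2)-H_{k+1}(z+1)\big].$$
Iterating shows that this difference is $\sigma_k$. Consequently $U_k(2)=U_k(1)+\beta_k\sigma_{k+1}$, and (7) gives $H_k(1)-H_k(0)=\sigma_k+\theta\Gamma_k$. It follows that $\Gamma_k=\beta_k(\sigma_{k+1}+\theta\Gamma_{k+1})+U_k(0)^+$. Iterating gives (9), so $\Gamma_k\ge0$. ∎

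We call $(x,\gamma)$ an *equilibrium* if, for every $k$:

- **(E1)** $x_k=1$ when $U_k(0)<0$, and $x_k=0$ when $U_k(0)>0$.
- **(E2)** $\gamma_k=1$ when $\delta\mu_kH_{k+1}>\lambda$, and $\gamma_k=0$ when $\delta\mu_kH_{k+1}<\lambda$.

**Lemma 3.** *For any $g$, an equilibrium is a saddle point of $\Psi_g$, with $H_0(0)=\Phi(g)$. An equilibrium exists if $\rho>0$. For $g=v$, the cover policy of an equilibrium satisfies the first inequality in (5).*

*Proof.* Let primes denote the quantities of another pair $(x',\gamma')$. Telescoping $B'_k\,w'_{k-1}(H_k-f)$ by means of (7) gives
$$\begin{aligned}
\Psi_g(x',\gamma')-H_0(0)=\sum_kB'_k\Big[&(w'_{k-1}P)(0)\,\big(x'_kU_k(0)-W_k(0)\big)\\
&+|w'_k|\,(\gamma'_k-\gamma_k)\big(\delta\mu'_kH_{k+1}-\lambda\big)\Big].
\end{aligned}\tag{10}$$
The right side is nonnegative when $\gamma'=\gamma$. Under (E1) and (E2), it is nonpositive when $x'=x$. This proves the first claim.

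For existence, use $(w_k)$ and $(B_k)$ as the players' variables, as in the sequence form [14]. They range over convex sets that are compact in the product topology. Since $\delta\gamma_kB_k=B_{k+1}-bB_k$, the function (6) is affine in each variable. It is continuous because its $k$th term is $O((k+1)a^k)$.

By Sion's theorem [15], a continuous convex-concave function on a product of compact convex sets has a saddle point. When $\rho>0$, all the weights $B_k$, $|w_k|$, and $(w_{k-1}P)(0)$ are positive. Thus (10) forces first (E1) and then (E2).

Now let $g=v$, so that $H_0(0)=0$. Let $K(t)$ be the sensor's counter after slot $t$, and put $\Lambda(t)=H_{K(t)}(Y(t))-Y(t)$. Writing $k=K(t-1)$, equations (7) and (E1) give
$$\mathbb E\big[R(t)-v+\Lambda(t)-\Lambda(t-1)\big]=\mathbb E\big[u(t)(d(t)-\gamma_k)\big(\delta H_{k+1}(Z(t))-\lambda\big)\big].$$
Conditioning on the adversary's information replaces $H_{k+1}(Z(t))$ by $\mu_kH_{k+1}$. The right side is then nonpositive by (E2). Since $f\ge0$, the process $\Lambda$ is bounded below. Summing over $t$ completes the proof. ∎

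The adversary must also guard against sensors that stay silent during a mismatch. The next lemma states what its silence rule has to achieve.

**Lemma 4.** *Suppose that $H_0(0)=0$ and*
$$\sum_l\omega_k(l)H_l(z)\ \ge\ W_k(z)\qquad\text{for all }k,z.\tag{11}$$
*Then, against every sensor policy and from every initial AoII, the counter policy $(\gamma,\omega)$ achieves*
$$\mathbb E\sum_{t=1}^TR(t)\ge Tv-C'\sqrt T.$$
*The constant $C'$ depends only on $a$ and an upper bound on $c+\lambda+v$.*

*Proof.* Define $\Lambda$ as above, now with the adversary's counter. Condition on the past, with counter $k$, and on $Z(t)=z$. The mean of $R(t)+\Lambda(t)$ is $U_k(z)$ if the sensor transmits, and is the left side of (11) otherwise. Both are at least $W_k(z)$. Hence
$$\mathbb E\sum_{t=1}^TR(t)\ \ge\ Tv+\Lambda(0)-C\big(1+\mathbb EY(T)\big),$$
where $\Lambda(0)\ge0$ by (8).

We may assume that the left side is below $Tv$. Then $\mathbb E\sum_{t=1}^TY(t)\le T(v+\lambda)$. The AoII grows by at most one per slot, so $Y(T)\le h+h^{-1}\sum_{t=1}^TY(t)$ for $h=\lceil\sqrt T\rceil$. Thus $\mathbb EY(T)=O(\sqrt T)$. ∎

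### E. Explicit Expressions for the Thresholds

Define
$$G=\sum_{i\ge0}a^i\big(P^if+c-\lambda-g\big),\qquad J=\delta G-\lambda,\qquad J_i=P^iJ .\tag{12}$$
The function $J$ is the gain from jamming a packet when the sensor retransmits until an ACK and every retransmission is jammed.

Let $F^\nu(z)$ be the remaining cost of a sensor that transmits with $Z=z$ and continues until an ACK, against the schedule $\chi^\nu$. With $B_i$ computed for this schedule,
$$F^\nu=\sum_{i\ge0}B_i(c-\lambda\chi^\nu_i)+\sum_{i\ge0}B_{i+1}(P^if-g).\tag{13}$$
Removing the jamming attempts one at a time, starting with the first, gives
$$F^\nu=c-\lambda+aG-\int_0^{\nu^+}b^{\lfloor t\rfloor}J_{\lfloor t\rfloor}\,dt .\tag{14}$$
Note that $f-g+PF^0=G$. Let $L(\nu)$ be the number of NACKs before the ACK, so that $\Pr(L(\nu)=i)=B_i-B_{i+1}$. Summation by parts in (13) yields
$$f+PF^\nu-F^\nu=\mathbb E\big[P^{L(\nu)}f\big].\tag{15}$$

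Put $g^\circ=c+s_\infty-\lambda/q$. For $g=v$, Lemma 1 gives $J_i(z)\to\delta(g^\circ-v)/(1-a)$ as $i\to\infty$.

**Lemma 5.** *If $\lambda<\lambda_\infty$, then $v<g^\circ$. If $c\le\lambda$, then $G(0)\le0$ and $F^0(0)\le0$.*

*Proof.* The first claim is immediate if $\rho=0$. Otherwise, substitute $\delta\sum_kB_k\gamma_k=p\sum_kB_k-1$ in (6), with $x\equiv1$. For every $\gamma$,
$$\Psi_{g^\circ}(1,\gamma)=\frac\lambda\delta-\sum_kB_k(s_\infty-s_k)\le\frac{\lambda-\lambda_\infty}{\delta}<0 .$$
Hence $\Phi(g^\circ)<0$.

For the second claim, let $g_1$ be the value of $g$ at which $G(0)=0$. For $g=g_1$ and $\gamma\equiv1$, the choice $H_k=G$ solves (7), because $U_k(0)=c-\lambda\le0$. By (10), $\Psi_{g_1}(x,1)\ge0$ for all $x$, so $v\ge g_1$. At $g=v$, we obtain $G(0)\le0$ and $F^0(0)=c-\lambda+aG(0)\le0$. ∎

Call a finitely supported distribution $\mu$ *regular* if it is supported on $\{0,1\}$ or satisfies $\mu(0)\le\rho$.

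**Lemma 6.** *Let $v<g^\circ$, and let $\mu$ be regular.*

1. *If $\mu J_i\ge0$, then $\mu J_l\ge0$ for all $l\ge i$.*
2. *If $\mu J_i\le0$, then $\mu J_{l'}\le\mu J_i\le\mu J_l$ whenever $l'\le i\le l$.*

*Proof.* The increments of $\mu J_i$ are $\delta\sum_la^l\Delta S_{i+l}$. By Lemma 1, once an increment is negative, all later ones are negative. The sequence then decreases to its limit, which is positive. It is therefore nondecreasing up to its first decrease, if any, and positive from there on. Both claims follow. ∎

**Proposition 1.** *Let $c\le\lambda$ and $v<g^\circ$. Define*
$$\nu^*=\inf\{\nu\ge0:F^\nu(0)\ge0\}\in[0,\infty],\qquad n_A=\min\{i\ge0:J_{i+1}(0)\ge0\}.$$
*If $\nu^*<n_A$, also let $\ell=\lfloor\nu^*\rfloor$, and let $j\ge0$ be the least integer with $J_{\ell+1}(j+1)\ge0$. Then $(\chi^m,\chi^n)$ is an equilibrium, where:*

- *(i) If $n_A\le\nu^*$, then $m=0$ and $n=n_A$.*
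- *(ii) If $\nu^*<n_A$ and $J_\ell(j+1)\ge0$, then $m=j+1-\xi$ and $n=j+\nu^*$. Here $\xi\in[0,1)$ solves*
$$P(j,j+1)\,J_\ell(j+1)+\xi\,P(j,0)\,J_\ell(0)=0.\tag{16}$$
- *(iii) If $\nu^*<n_A$ and $J_\ell(j+1)<0$, then $m=j+1$ and $n=j+\ell+1$.*

*Proof.* The integer $n_A$ exists because $\lim_iJ_i(0)>0$. The integer $j$ exists because $J_i(z)$ increases to infinity in $z$. When $\nu^*<n_A$, the definitions give $J_{\ell+1}(j)<0$. By Lemmas 1 and 6,
$$J_i(z)<0\qquad\text{for } z\le j,\ i\le\ell+1.\tag{17}$$
In case (ii), the left side of (16) is nonnegative at $\xi=0$ and equals $J_{\ell+1}(j)<0$ at $\xi=1$. Thus $\xi$ exists.

*Verification of (E1).* By Lemma 5, $F^t(0)\le0$ for all $t\le\nu^*$. Hence $U_k=W_k=F^{n-k}$ solves (7) on the set of counters with $n-k\le\nu^*$. This settles case (i).

In cases (ii) and (iii), the number $\nu=n-j$ satisfies $\nu-1\le\nu^*\le\nu\le\ell+1$. Therefore $U_k=F^{n-k}$ for $k\ge j$, and $U_k(0)\le0$ for $k>j$. In case (ii), $U_j(0)=0$. In case (iii), $U_j(0)\ge0$ by (14) and (17). So (E1) holds for $k\ge j$.

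For the remaining counters, we prove by backward induction that
$$U_k(z)\ge U_{k+1}(z)\qquad\text{for }0\le z\le k\le j.$$
For $k=j$, this follows from (14) and (17). For $k<j$, we have $\gamma_k=0$ and
$$U_k-U_{k+1}=bP(W_{k+1}-W_{k+2})-\gamma_{k+1}(\delta H_{k+2}-\lambda).$$
At $z\le k$, the first term is nonnegative by induction. The second vanishes unless $k+1=j$ and $n<j+1$. In that case $H_{k+2}=G$, so it equals $-\gamma_jJ(z)\ge0$. This completes the induction and gives $U_k(0)\ge U_j(0)\ge0$ for $k<j$.

*Verification of (E2).* In case (i), put $j=0$. In all cases, $\mu_k=e_{k+1}$ for $k<j$, and
$$\mu_j\propto P(j,j+1)e_{j+1}+x_jP(j,0)e_0,\qquad \mu_k=\mu_jP^{k-j}\quad(k\ge j).$$
The distributions $\mu_0,\dots,\mu_j$ are regular. The choice of $(m,n)$, together with (17) and Lemma 6, gives
$$\mu_kJ\le0\quad(k<n),\qquad \mu_kJ\ge0\quad(k\ge\lfloor n\rfloor).$$
For $k\ge\lfloor n\rfloor$, we have $H_{k+1}=G$, so these inequalities are (E2).

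Let $k<\lfloor n\rfloor$. The sensor can always continue until an ACK, so
$$H_{k+1}\le f-v+PF^{n-k-1}=G-\int_0^{n-k-1}b^{\lfloor t\rfloor}J_{\lfloor t\rfloor+1}\,dt .$$
Lemma 6, applied to $\mu_{\min\{k,j\}}$, gives $\mu_kJ_i\ge\mu_kJ$ for all $i$. Since $\int_0^\infty b^{\lfloor t\rfloor}dt=1/p$, we obtain
$$\delta\mu_kH_{k+1}-\lambda\le(1-q)\,\mu_kJ\le0 .$$
This is (E2) for $\gamma_k=0$. ∎

### F. Optimal Transmission and Jamming Policies

At an equilibrium, put $A_k=-H_k(0)$. This is what a sensor with a correct monitor gains from the adversary's counter being $k$ rather than $0$. The next lemma uses it to bound what a sensor with a wrong monitor loses from the same change.

**Lemma 7.** *Let $c\le\lambda$. Suppose that either $(x,\gamma)$ is the equilibrium of Proposition 1 with $m\ge1$, or $v\ge g^\circ$ and $(x,\gamma)$ is any equilibrium. Then $A_k\ge0$ and*
$$H_k(z)-H_0(z)\le z\,(2A_k+c/p)\qquad(z\ge1).\tag{18}$$
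*Moreover, $\lambda\ge\delta$ unless $\gamma\equiv1$.*

*Proof.* Let $\gamma^{(k)}=(\gamma_{k+i})_{i\ge0}$. By Lemma 3, $\Psi_v(x,\gamma')\le0$ for all $\gamma'$. Hence $H_k(0)=\inf_{x'}\Psi_v(x',\gamma^{(k)})\le0$, that is, $A_k\ge0$. It follows from (7) that $U_k(0)\le c$.

*Case I: the equilibrium of Proposition 1 with $m\ge1$.* Here $x_0=0$ and $W_0(0)=0$, so $v=rU_0(1)$. Because $x_0=0$,
$$-v+rU_k(1)\le\Psi_v(x,\gamma^{(k)})\le0 .$$
Thus $U_k(1)\le U_0(1)$. Since $A_k=r\big(U_0(1)-U_k(1)\big)-(1-r)W_k(0)$ and $r\le1/2$,
$$\Gamma_k-\Gamma_0\le-W_k(0)\le2A_k .$$

The sequences $\beta_k$, $\sigma_k$, and $B_i^{(k)}$ are nondecreasing in $k$. Also $U_i(0)^+=0$ for $i>j$, and $B_i=b^i$ for $i\le j$. The terms $U_i(0)^+$ therefore contribute at most $c/p$ to $\Gamma_0$ in (9). Comparing the other terms one by one gives
$$\Gamma_k-\Gamma_0\ge\beta_k\sigma_{k+1}-\beta_0\sigma_1-c/p\ge\sigma_k-\sigma_0-c/p .$$
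Hence $\sigma_k-\sigma_0\le2A_k+c/p$. Next,
$$H_k(1)-H_0(1)=\bar\rho\big(U_k(2)-U_0(2)\big)+\rho W_k(0)\le\bar\rho(\beta_k\sigma_{k+1}-\beta_0\sigma_1)=\sigma_k-\sigma_0 .$$
By (8), $H_k(z)-H_0(z)\le z(\sigma_k-\sigma_0)$, which proves (18).

For the last claim, take $\gamma'=(\gamma_0,\gamma_0,\gamma_1,\gamma_2,\dots)$. The inequality $\Psi_v(x,\gamma')\le0$ gives
$$c-\lambda\gamma_0+\beta_0H_0(1)\le U_0(1).$$
Thus $H_1(1)\ge H_0(1)\ge1$. If $\gamma\not\equiv1$, then $\gamma_0<1$, and (E2) gives $\lambda\ge\delta H_1(1)\ge\delta$.

*Case II: $v\ge g^\circ$.* Lemma 5 and (3) give $\lambda\ge\lambda_\infty\ge\delta$. Put
$$\tilde G=\sum_{i\ge0}b^i(P^if+c-v),\qquad \tilde J_i=P^i(\delta\tilde G-\lambda).$$
Evaluating the policy that continues until an ACK gives
$$H_k\le\tilde G+\sum_{i\ge0}B^{(k)}_i\gamma_{k+i}\,\tilde J_{i+1}.\tag{19}$$
By part 2 of Lemma 1, $\tilde J_i(1)\le q(g^\circ-v)\le0$. By part 1, for $z\ge1$,
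$$\tilde J_i(z)\le\tilde J_i(1)+(z-1)\big(\tilde J_i(1)-\tilde J_i(0)\big)\le-(z-1)\tilde J_i(0).$$
Using (19) first at $z$ and then at $0$, we obtain
$$H_k(z)\le\tilde G(z)+(z-1)\big(A_k+\tilde G(0)\big).$$
The difference $\tilde G(z)-\tilde G(0)$ is given by (8) and (9) with every $\beta_k$ replaced by $b$ and the terms $U_k(0)^+$ deleted. It is therefore at most $H_0(z)$.

It remains to show that $\tilde G(0)\le c/p$. Without jamming, dummy packets do not affect $Y$, whose long-run average is $p\sum_ib^is_i$. By the renewal-reward theorem, $\Psi_v(x,0)\le0$ implies $v\ge p\sum_ib^is_i$. This is the required bound, and (18) follows. ∎

We can now solve the game.

**Theorem 1.** *Let $c\le\lambda$, and suppose that at least one of the following holds:*

- *(a) $c\le p^2/5$.*
- *(b) $\lambda<\lambda_\infty$, and the threshold of Proposition 1 satisfies $m<1$.*
- *(c) The sensor is required to transmit whenever $Z(t)>0$.*

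*Then the game has value $v$. The sensor has an optimal cover policy $x$, and the adversary has an optimal counter policy with schedule $\gamma$. If $\lambda<\lambda_\infty$, one can take the thresholds $(x,\gamma)=(\chi^m,\chi^n)$ of Proposition 1.*

*Proof.* If $v<g^\circ$, take the equilibrium of Proposition 1. By Lemma 5, this covers every $\lambda<\lambda_\infty$. Otherwise $\rho>0$, and we take an equilibrium from Lemma 3. In both cases $H_0(0)=0$, and $x$ satisfies the first inequality in (5). By Lemma 4, it suffices to find a silence rule satisfying (11).

*Under (c),* reset the counter after silence. The proof of Lemma 4 then needs (11) only at $z=0$, where it reads $0\ge W_k(0)$.

*If Proposition 1 applies with $m<1$,* leave the counter unchanged after silence. Here $W_k=F^{n-k}$ for all $k$, so (15) gives
$$H_k(z)-W_k(z)=\mathbb E\big[P^{L(n-k)}f(z)\big]-v .$$
The variable $L(n-k)$ is stochastically nondecreasing in $k$. By Lemma 1, $P^if(z)\ge s_i$ and $s_i$ is nondecreasing. Hence
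$$H_k(z)-W_k(z)\ge H_0(0)-W_0(0)\ge0,$$
which is (11).

*In all remaining cases,* (a) holds and Lemma 7 applies. Put $c_k=c-\lambda\gamma_k$ and
$$\varepsilon_k=\begin{cases}0,&c_k\le0,\\ \min\{\beta_k,\ c_k/A_{k+1}\},&c_k>0,\end{cases}$$
with $c_k/0=\infty$. After silence, increment the counter with probability $\beta_k-\varepsilon_k$, and reset it otherwise. The left side of (11) minus $U_k(z)$ is then
$$(1-\beta_k)H_0(z)-\varepsilon_k\big(H_{k+1}(z)-H_0(z)\big)-c_k .\tag{20}$$
If $c_k\le0$, this is nonnegative by (8).

Let $c_k>0$, and first take $z=0$. If $\varepsilon_k=\beta_k$, the left side of (11) is $0\ge W_k(0)$. Otherwise, (20) equals $\varepsilon_kA_{k+1}-c_k=0$.

Now take $z\ge1$. Since $\lambda\gamma_k<c\le\lambda$, we have $\gamma_k<1$, and so $\lambda\ge\delta$. Thus $1-\beta_k=p-\delta\gamma_k\ge p-c$. By (8), (18), and $\varepsilon_kA_{k+1}\le c$, expression (20) is at least
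$$z(p-c)-z(2c+c/p)-c\ \ge\ z\,(p-5c/p)\ \ge\ 0 .$$
This proves (11). ∎

**Remark 1.** Under (a) or (b), the sensor may delay, pause, and randomize in any causal way, yet it gains nothing by withholding a needed update. When $0<m<1$, it starts a dummy transmission with probability $1-m$ and retransmits until an ACK, exactly as for a real update. In that case, (15) shows that $n$ and $v$ satisfy the two scalar equations
$$F^n(0)=0,\qquad v=\mathbb E\big[s_{L(n)}\big].\tag{21}$$
The second resembles the stopping condition of Sun and Cyr [16] for sampling without an adversary.

The next two propositions treat inexpensive jamming and the order of moves used in [1].

**Proposition 2.** *If $\lambda\le c\le p\min\{q,1-q\}$, the game has value $v$. It is optimal to transmit only on a mismatch and to jam every packet, and (11) holds.*

*Proof.* For $\gamma\equiv1$, the solution of (7) does not depend on $k$. Choose $g$ so that $H(0)=\inf_x\Psi_g(x,1)=0$. Then $U(0)=c-\lambda\ge0$, and $\delta H(z)\ge\delta\ge\lambda$ for $z\ge1$. Thus $(x,\gamma)=(0,1)$ is an equilibrium, and $g=v$ by Lemma 3. For $z\ge1$,
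$$H(z)-U(z)=(1-a)H(z)-(c-\lambda)\ge0,$$
while $H(0)=W(0)=0$. Lemmas 3 and 4 apply. ∎

**Proposition 3.** *Assume the hypotheses of Theorem 1 with $\lambda<\lambda_\infty$. Put $A=-G(0)$, and suppose that*
$$c\le A\min\{b,\ (1-a)(1-a\bar\rho)(1-a\theta)\}.$$
*Then the value is still $v$ if $u(t)$ and $d(t)$ are chosen simultaneously and jamming a silent slot also costs $\lambda$.*

*Proof.* The change only weakens the adversary, so the sensor's guarantee persists. For the adversary, we need (11) with $\lambda\gamma_k$ subtracted on the left.

For $k<\lfloor n\rfloor$, we have $\gamma_k=0$ and keep the previous silence rule. For $k\ge\lfloor n\rfloor$, we have $H_{k+1}=G$. After silence, increment with probability $\beta_k-c/A$ and reset otherwise, reading $c/A$ as $0$ if $c=0$. The cost of silence then exceeds $U_k(z)$ by
$$(1-\beta_k)H_0(z)-\frac cA\big(G(z)-G(0)-H_0(z)\big).$$
Lemma 2 gives $H_0(z)\ge z$ and $G(z)-G(0)\le z/\big((1-a\bar\rho)(1-a\theta)\big)$. The expression is therefore nonnegative. ∎

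### G. The Optimal Amount of Cover Traffic

Consider a binary source with $\lambda<\lambda_\infty$. By [1, Theorems 1 and 2], a finite threshold maximizes the average of $Y(t)-\lambda d(t)$ against a sensor that always transmits. Let $g_A$ be this maximum, and let $n^\circ$ be the smallest optimal threshold.

**Theorem 2.** *For a binary source with $c\le\lambda<\lambda_\infty$, transmitting in every slot is optimal if and only if*
$$c\le\mathbb E\big[s_{L(n^\circ)}\big]-g_A .\tag{22}$$

*Proof.* Put $g=c+g_A$, which is the cost conceded by always transmitting. By the renewal-reward theorem, $\max_\gamma\Psi_g(1,\gamma)=0$, so $v\le g$. Since $\Psi_g(1,\chi^\nu)=-g+PF^\nu(0)$, identity (15) gives
$$F^\nu(0)=\Psi_g(1,\chi^\nu)+g-\mathbb E\big[s_{L(\nu)}\big].\tag{23}$$
The last expectation is nonincreasing in $\nu$.

If (22) holds, then $F^\nu(0)\le0$ for all $\nu\le n^\circ$. For the schedule $\chi^{n^\circ}$, it follows that $W_k=F^{n^\circ-k}$ and $H_0(0)=0$. Hence $\Phi(g)=0$ and $v=g$. As in Theorem 1, leaving the counter unchanged after silence satisfies (11). The adversary thus secures $g$, and always transmitting is optimal.

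Suppose that (22) fails but $v=g$. The schedule $\chi^n$ of Proposition 1 satisfies
$$0=\inf_x\Psi_v(x,\chi^n)\le\Psi_v(1,\chi^n)\le0 .$$
It is therefore a best response to $x\equiv1$. Since $\Psi_v(1,\chi^\nu)$ is affine in $\nu$ between integers, $n\ge n^\circ$. By (23), $F^n(0)>0$. Changing $x_0$ from $1$ to $0$ then gives the payoff $-(1-r)F^n(0)<0$, a contradiction. Hence $v<g$, and the cover policy $\chi^m$ guarantees a strictly smaller cost by Lemma 3. ∎

**Theorem 3.** *Fix $p,q,c,\lambda$ with*
$$0<c<\lambda<q\Big(c+\frac1{p(1-q)}\Big).$$
*For all sufficiently small $r$ and all $\rho\in[0,r]$, Theorem 1(b) applies with $0<m<1$. The value and the transmission rate are $O(r)$, and $x_0=\Theta(r)$. The long-run fraction of packets that are jammed is $c/\lambda+O(r)$.*

*Proof.* By (3), $\lambda<\lambda_\infty$ for small $r$. Taking $x\equiv0$ in (6) gives $0\le v\le r\sum_ka^k(c+k+1)$. Also $s_i\le r\,i(i+1)/2$ by (2). Let $D(\nu)$ be the number of jamming attempts up to the ACK. By (13), uniformly in $\nu\ge0$,
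$$F^\nu(0)=c\,\mathbb E[L(\nu)+1]-\lambda\,\mathbb ED(\nu)+O(r).\tag{24}$$
Since $\mathbb ED(\nu)\le b^{\lfloor\nu\rfloor}/(1-a)$, the number $\nu^*$ stays bounded as $r\to0$.

Put $\kappa=\lambda+\delta(\lambda-c)/(1-a)>0$. By dominated convergence, $J_i(0)\to-\kappa$ for each fixed $i$, and
$$J_0(1)\to\frac{\delta}{(1-a)^2}-\kappa .$$
The upper bound on $\lambda$ says exactly that this last limit is positive. Thus $n_A\to\infty$, while $J_i(1)\ge J_0(1)>0$ for all $i$.

Case (ii) of Proposition 1 therefore holds with $j=0$, and (16) gives $x_0=\xi=\Theta(r)$. The transmission rate is at most $(r+\xi)/(1-a)$. Finally, $F^n(0)=0$ and (24) give $\mathbb ED(n)/\mathbb E[L(n)+1]=c/\lambda+O(r)$. ∎

**Remark 2.** In this regime, the intensity of the optimal attack is determined in the limit by the two energy costs alone. If the adversary jammed a larger fraction of the packets, dummy traffic would cost it more than it costs the sensor. The potential damage instead determines, through (16), how much dummy traffic is needed.

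## III. Multi-Source Scenario

We now let one adversary divide a jamming budget among several channels.

### A. Problem Statement

Consider $N$ independent subsystems with parameters $(p_i,q_i,r_i,\rho_i,c_i)$. The sensors may share all their information and coordinate. The adversary observes every channel. The sensors minimize, and the adversary maximizes, the long-run average of
$$\sum_{i=1}^N\big(Y_i(t)+c_iu_i(t)\big).$$
For a budget $M\in(0,N]$, a jamming policy is *admissible* if, against every joint policy of the sensors,
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^Nd_i(t)\le M .$$

### B. Lagrangian Characterization of the Value

Let $v_i(\lambda)$ be the zero of $\Phi$ for subsystem $i$ with jamming cost $\lambda$.

**Theorem 4.** *Suppose that $c_i\le p_i\min\{p_i/5,\ q_i,\ 1-q_i\}$ for every $i$. Then the multi-source game has value*
$$V=\inf_{\lambda\ge0}\Big\{\lambda M+\sum_{i=1}^Nv_i(\lambda)\Big\},$$
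*in the following sense. For every $\epsilon>0$, independent cover policies hold every admissible adversary to at most $V+\epsilon$. Some admissible adversary secures at least $V-\epsilon$ against every joint policy of the sensors.*

*Proof.* Theorem 1(a) and Proposition 2 solve each subsystem for every $\lambda\ge0$. Fix $\lambda$, and let each sensor use its optimal cover policy with independent randomization. Conditional on the adversary's observations, the subsystems are independent and have the posteriors of Section II-D. Summing the bounds of Lemma 3 shows that the average cost is at most $\sum_iv_i(\lambda)+\lambda M$. This proves the first claim.

For the second, the adversary adjusts $\lambda$ with a virtual queue, in the manner of [17]. Divide time into blocks of $\tau$ slots. Let $C_j$ be the total cost in block $j$, and let $D_j$ be the number of jamming attempts in it. Put
$$Q_0=0,\qquad Q_{j+1}=(Q_j+D_j-M\tau)^+,\qquad \lambda_j=Q_j/\tau^2 .$$
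If $\lambda_j\le V/M$, the adversary resets its counters and uses the optimal counter policies for the cost $\lambda_j$ during block $j$. Otherwise, it does not jam in that block. Then $Q_j\le\tau^2V/M+N\tau$ for all $j$, so the policy is admissible.

Let $\mathbb E_j$ denote expectation given the history before block $j$. We claim that
$$\mathbb E_jC_j\ge\tau V+\lambda_j\,\mathbb E_j[D_j-M\tau]-C''\sqrt\tau,\tag{25}$$
with $C''$ independent of $\tau$ and $j$. If $\lambda_j\le V/M$, this follows from Lemma 4 and the definition of $V$. The constant is uniform because $0\le v_i(\lambda)\le v_i(0)$. If $\lambda_j>V/M$, it follows from $C_j\ge0$ and $D_j=0$.

Finally,
$$Q_{j+1}^2\le Q_j^2+2Q_j(D_j-M\tau)+N^2\tau^2 .$$
Summing over $j<h$ gives $\sum_{j<h}\lambda_j(D_j-M\tau)\ge-hN^2/2$. By (25), the average cost per slot is at least $V-C''/\sqrt\tau-N^2/(2\tau)$. It remains to take $\tau$ large. ∎

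**Remark 3.** An adversary that jams at most $M$ channels in every slot, as in [1], is admissible. The sensors' guarantee therefore holds against it as well. We do not claim that the bound is tight for that weaker adversary.

## IV. Numerical Results

We evaluate the formulas for a binary source with $r=0.01$, the channel $p=q=0.9$ of [1], and costs $c=1$ and $\lambda=5$. Here $\lambda_\infty\approx45$. For $1<n<2$, equations (21) become, after rounding,
$$v=0.011139+0.082122\,\gamma_1,\qquad 11-v-5\gamma_1=(0.1+0.81\gamma_1)(34.082+11.111\,v).$$
They give $\gamma_1\approx0.229$ and $v\approx0.0299$. Equation (16) gives $x_0\approx0.0151$, so Theorem 1(b) applies.

The adversary thus ignores the first attempt, jams the second with probability $0.229$, and jams all later ones. The table compares three sensor policies, each facing an optimal attack against it.

| Sensor policy | Average of $R(t)$ | Average AoII | Transmission rate | Jamming rate |
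|---|---|---|---|---|
| Transmit in every slot [1] | 1.001 | 0.001 | 1 | ≈ 0 |
| Transmit only on a mismatch | 0.479 | 0.849 | 0.092 | 0.092 |
| Optimal cover policy | 0.030 | 0.037 | 0.035 | 0.008 |

About 1.5 dummy updates per real update lower the guaranteed cost by a factor of 16 relative to the better fixed protocol. The optimal sensor even transmits less often than the one that sends no dummy packets, because fewer of its packets are jammed.

## V. Conclusion

We turned the concealment proposed in [1] into a dynamic game and solved it for symmetric Markov sources, under the conditions of Theorem 1 and Proposition 2. One counter suffices for each player, and for $c\le\lambda<\lambda_\infty$ both optimal rules are thresholds.

Some cases remain open. For transmission costs outside those conditions, the sensor may prefer to delay real updates, and we have not determined the value. We have also not treated asymmetric sources, monitors that draw inferences from silence or failed packets, or the exact value under a per-slot jamming constraint.
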